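\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{M-SPIDER: A Decentralized Algorithm with Nearly Optimal Wall-Clock Time on Every Network for Nonconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized training is meant to save time on slow networks, but it is mostly analyzed by counting gradients and gossip rounds. We determine, up to logarithmic factors, the least \emph{time} needed to find an $\epsilon$-approximate stationary point on any undirected network, with arbitrary link latencies, link bandwidths and worker speeds. For different local objectives with average Lipschitz stochastic gradients, and for small $\epsilon$, this time is
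\[
\widetilde\Theta\Big(\frac{L\Delta}{\epsilon^{2}}\,(\bar\rho+\bar h)+\frac{L\Delta\sigma}{n\epsilon^{3}}\,\bar h\Big).
\]
Here $\bar h$ is the mean time of a gradient evaluation, and $\bar\rho$ is the mean time needed to move $d$ bits between two workers, where $d$ is the dimension. Thus two averages govern the problem, rather than the spectral gap, the minimum cut or the slowest worker. We also determine the optimal time in four other standard settings, including identical data with and without variance reduction. One algorithm, \textbf{m}ulti-rate SPIDER (M-SPIDER), is nearly optimal in all five. The lower bounds hold for every randomized protocol, with arbitrary coding of messages, and already in polylogarithmic dimension.
\end{abstract}

\section{Introduction}

The case for decentralized optimization is a claim about elapsed time: when bandwidth is low or latency is high, workers that talk to their neighbors can finish before workers that share a server \cite{lian}. For nonconvex problems, Pan, Liu and Wang \cite{pan} combined this idea with the recursive gradient estimator of SARAH and SPIDER \cite{sarah,spider}. Their method, D-SPIDER-SFO, has gradient cost $\mathcal O(\epsilon^{-3})$, and they studied the effect of bandwidth and latency by experiment. This leaves a basic question. \emph{On a given network, how fast can any method be?}

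Much is known about gradients and rounds. The order $\epsilon^{-3}$ is optimal under average smoothness, and $\epsilon^{-4}$ is optimal without it \cite{arjevani}. Peng, Tang and Jia \cite{peng} settled the finite-sum problem with individually smooth components. Decentralized variance reduction was improved in \cite{sun,xin,luo}. Lu and De Sa \cite{lu} and Yuan et al.\ \cite{yuan} proved round lower bounds that are nearly tight for the worst network with a given diameter or spectral gap. In these round bounds a link carries whole vectors at unit cost.

The closest works measure time, under bounded variance. Tyurin and Richt\'arik \cite{tr} found nearly optimal time complexities when the time to send a vector between two workers is prescribed. Tyurin \cite{t25} showed that limited bandwidth restricts the scalability of a parameter server, for zero-respecting methods with random sparsification. Tyurin \cite{t26} treated bandwidth on general graphs and expressed the answer through minimum cuts, using Gomory--Hu trees and Steiner tree packings. For unrestricted protocols, Alistarh and Korhonen \cite{ak} bounded the total number of bits for quadratic objectives, but their bound does not grow polynomially in $1/\epsilon$.

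This paper treats latency, bandwidth, unequal speeds and variance reduction together, for unrestricted protocols. Table \ref{tab} gives the results. Rows C and E are the bounded-variance settings of \cite{tr,t25,t26}. To our knowledge, no time characterization on general networks was known for rows A, B and D. The contributions are the following.
\begin{enumerate}
\item We give one algorithm that attains every row of Table \ref{tab} on every network, with messages of finitely many bits (Theorem \ref{upper}).
\item We prove matching lower bounds on every network (Theorem \ref{lower}). They assume nothing about linear spans, gossip matrices or compressors.
\end{enumerate}

\noindent\textbf{Notation}: $\|\cdot\|$ is the Euclidean or operator norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. $C$ is an absolute constant that may change between occurrences, and $C_0,C_1,C_2$ are fixed, sufficiently large absolute constants. We write
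\[
\kappa=L\Delta/\epsilon^2,\qquad S=\sigma/\epsilon,\qquad
\Lambda=\log_2\big(2+n+d+\max_e\ell_e+\max_ih_i+\kappa+S\big),
\]
with the parameters defined below. A tilde hides powers of $\Lambda$.

\begin{table}[t]
\centering
\caption{On every network the optimal time is $\widetilde\Theta(\kappa\tau)$, provided that $\kappa\ge C_0\Lambda^4\nu$ and $d\ge C_0\Lambda^2$. The network quantities are defined in Section \ref{net}. Row A is the setting of D-SPIDER-SFO.}
\label{tab}
\medskip
\begin{tabular}{cllll}
\toprule
Row & Data & Extra assumption & $\tau$ & $\nu$\\
\midrule
A & different & average Lipschitz gradient & $\bar\rho+\bar h+S\bar h/n$ & $n+S$\\
B & different & each $f_i$ is $L$-smooth & $\bar\rho+\bar h+S^2h_{1/2}/n$ & $n$\\
C & different & none & $\rho_{\max}+h_{\max}+S^2\bar h/n$ & $1$\\
D & identical & average Lipschitz gradient & $\min_v\max_{1\le s\le\max(1,S)}\mathsf b_v(s^2)/s$ & $1+S$\\
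E & identical & none & $\min_v\mathsf b_v(S^2)$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Basics and Motivation}

\subsection{Decentralized Optimization Problems}

There are $n\ge2$ workers, and the objective on $\R^d$ is
\[
f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal D_i}F_i(x;\xi).
\]
The workers are the vertices of a connected, simple, undirected graph $(V,E)$. Time is divided into slots. Each edge $e$ has a \emph{bandwidth} $w_e$ and a \emph{latency} $\ell_e$, and each worker has a \emph{computation time} $h_i$. All three are positive integers.
\begin{itemize}
\item In every slot, each endpoint of $e$ sends $w_e$ bits along $e$. They arrive $\ell_e$ slots later.
\item An idle worker $i$ may query two points $x,x'$. After $h_i$ slots it receives $\nabla F_i(x;\xi)$ and $\nabla F_i(x';\xi)$ for one fresh $\xi\sim\mathcal D_i$, and is idle again.
\end{itemize}
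The \emph{view} of a worker consists of a shared random string and of all bits and gradients it has received. In a \emph{protocol}, its messages and queries are arbitrary measurable functions of its view. A designated worker outputs a point $\widetilde x$ at a fixed slot, which is the \emph{time} of the protocol. The network and the parameters $L,\Delta,\sigma,\epsilon$ are known, and all other local computation is free.

\subsection{The Transfer Time}\label{net}

The \emph{time-expanded network} \cite{ff} has vertices $(u,t)$ with $u\in V$ and $t\ge0$. It has storage arcs $(u,t)\to(u,t+1)$ of infinite capacity. For each edge $e=\{u,v\}$ it has arcs $(u,t)\to(v,t+\ell_e)$ and $(v,t)\to(u,t+\ell_e)$ of capacity $w_e$.

\begin{definition}
The transfer time $\rho(u,v)$ is the least $t$ for which there is a flow of value $d$ from $(u,0)$ to $(v,t)$. We set $\rho(u,u)=0$.
\end{definition}

This is the time needed to forward $d$ bits from $u$ to $v$ when nothing else uses the network. Reversing and concatenating flows shows that $\rho$ is a metric. With ample bandwidth it is the shortest-path latency. With negligible latency it is about $d$ divided by the minimum cut between $u$ and $v$. Put
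\[
\bar\rho=\frac1{n^2}\sum_{u,v}\rho(u,v),\qquad \bar h=\frac1n\sum_ih_i,\qquad h_{1/2}=\Big(\frac1n\sum_i\sqrt{h_i}\Big)^2,
\]
and let $\rho_{\max},h_{\max}$ be the maxima. The \emph{batch time} of $v$, a version of the equilibrium time of \cite{tr}, is
\[
\mathsf b_v(B)=\min\Big\{t\in\mathbb N:\sum_{u:\,\rho(v,u)\le t}\lfloor t/h_u\rfloor\ge\max(B,1)\Big\}.
\]
The metric $\rho$ describes one transfer at a time and ignores congestion between transfers. Nevertheless, Table \ref{tab} shows that it contains all that matters about the links.

\section{M-SPIDER}

We first state the assumptions and the algorithm. We then explain the ideas and their origins, and give the main theorems. All proofs are in the Supplementary Material.

\subsection{Settings and Assumptions}

\begin{assumption}\label{ass}
Items 1 and 2 always hold. Items 3 and 4 hold where Table \ref{tab} says so.
\begin{enumerate}
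\item \textbf{Smoothness and gap:} $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.
\item \textbf{Bounded variance:} $\nabla F_i(x;\xi)$ has mean $\nabla f_i(x)$, and $\E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i,x$.
\item \textbf{Average Lipschitz gradient:} $\E\|\nabla F_i(x;\xi)-\nabla F_i(x';\xi)\|^2\le L^2\|x-x'\|^2$ for all $i,x,x'$.
\item \textbf{Identical data:} $F_i$ and $\mathcal D_i$ do not depend on $i$.
\end{enumerate}
\end{assumption}

Item 3 implies that each $f_i$ is $L$-smooth. No row with different data assumes a bound on $\|\nabla f_i-\nabla f\|$.

\begin{definition}
A protocol solves a row of Table \ref{tab} if $\E\|\nabla f(\widetilde x)\|\le\epsilon$ on every problem that satisfies the assumptions of that row.
\end{definition}

One worker $v$ stores the iterates. In rows A--C it minimizes $\sum_u\rho(v,u)$, and in rows D and E it attains the minimum in the table. Put
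\[
\epsilon_1=\frac{\epsilon}{C_2\Lambda},\qquad \eta=\frac{\epsilon_1}{L},\qquad \Gamma=\lceil\epsilon/\epsilon_1\rceil^2,
\]
and let $K$ be the least power of two with $K\ge8\Delta/(\eta\epsilon)$. For each \emph{level} $p\ge0$ let
\[
r_p=2^p\lceil\tau\rceil,\qquad U_p=\{i:\rho(v,i)\le r_p,\ h_i\le r_p\},\qquad B_{i,p}=\Gamma\lfloor r_p/h_i\rfloor .
\]
In row B we also require $h_i\le4^ph_{1/2}$ in the definition of $U_p$. A sample of worker $i$ has weight $a_{i,p}=1/(nB_{i,p})$ for different data, and $a_{i,p}=1/\sum_{u\in U_p}B_{u,p}$ for identical data.

\begin{algorithm}[h]
\caption{M-SPIDER}
\begin{algorithmic}
\State \textbf{Initialize:} $x_0=0$.
\For{$k=0,\dots,K-1$}
\State If $k>0$, let $2^p$ be the largest power of two dividing $k$, and let $k'=k-2^p$.
\State If $k=0$, let $2^p=K$ and omit all terms with index $k'$ below.
\State Worker $v$ broadcasts $x_k$ and $x_{k'}$ to $U_p$.
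\State Each $i\in U_p$ computes $a_{i,p}\sum_\xi\big(\nabla F_i(x_k;\xi)-\nabla F_i(x_{k'};\xi)\big)$ over $B_{i,p}$ samples.
\State These vectors are quantized, and their sum $D_k$ is delivered to $v$.
\State $g_k=g_{k'}+D_k$ and $x_{k+1}=x_k-\eta\widehat g_k$.
\EndFor
\State \textbf{Return} $x_k$ for a uniformly random $k\in\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

Here $\widehat g_k$ is $g_k/\|g_k\|$ with each coordinate rounded toward zero to a multiple of $1/(4\sqrt d)$, and $\widehat g_k=0$ if $g_k=0$. To quantize, a worker rounds each coordinate to a nearest multiple of $\omega=\epsilon_1/(n\sqrt d)$. The resulting integers are added modulo $M$, the least power of two with $M\omega\ge4K\epsilon$. Then $D_k$ is the representative in $[-M\omega/2,M\omega/2)^d$. Every transmitted coordinate has at most $C\Lambda$ bits.

\subsection{Core Idea}

\textbf{Upper bound.} The estimator is a dyadic form of SPIDER, as in \cite{snvrg,arora}. What we add is the choice of participants. A gradient difference over $2^p$ steps has norm at most $2^p\epsilon_1$, so a fraction $2^{-p}$ of the workers can be left out of it. By Markov's inequality, the others are within about $2^p$ times the mean distance and the mean computation time. Level $p$ is used once in $2^{p+1}$ steps, so its amortized cost is the mean cost.

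\textbf{Lower bound.} As in \cite{carmon,arjevani}, a protocol must discover a chain of hidden directions. As in \cite{as,scaman,lu}, successive directions can be placed at distant workers, and as in \cite{peng}, each sample is only weakly informative. Three further steps are needed.

First, continuing the chain must require $\widetilde\Omega(d)$ bits about the latest direction. In the usual rotated chain, a weak correlation with it is enough. We use instead a smooth binary counter with logarithmically many registers, which are reused as in Savitch's recursion \cite{savitch}.

Second, a cut argument shows that a worker learns a direction only after a flow of value $\widetilde\Omega(d)$ reaches it from workers that knew the previous one.

Third, this flow may consist of many thin streams, so it does not directly bound the transfer time of any pair. We follow the flows backward as a random walk. The entropy of the walk is at most $\ln n$, so walks started at nearby stages must overlap, and overlapping walks certify a short transfer time. This step adapts the entropy method for random walks \cite{bdky}.

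\subsection{Convergence Rate Analysis}

The first lemma says that a whole ball in the metric $\rho$ can be served almost as fast as one of its members. It is a version, with latencies, of the bounded-diameter Steiner tree packing of \cite{cllr}.

\begin{lemma}\label{agg}
Let $r\ge1$ with $\log r\le C\Lambda$, and suppose $\rho(v,u)\le r$ for all $u\in U$. In time $C\Lambda^2br$, worker $v$ can broadcast an element of $(\mathbb Z/2^b\mathbb Z)^d$ to $U$, or obtain the sum of such elements held by $U$.
\end{lemma}

\begin{theorem}\label{upper}
Fix a network and a row of Table \ref{tab}, and let $\kappa\ge C_0\Lambda^4\nu$. Then M-SPIDER solves this row in time at most $C\Lambda^5\kappa\tau$.
\end{theorem}

\begin{theorem}\label{lower}
Fix a network and a row of Table \ref{tab}, and let $\kappa\ge C_0\Lambda^4\nu$ and $d\ge C_0\Lambda^2$. Then every protocol that solves this row has time at least $\kappa\tau/(C\Lambda^{10})$.
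\end{theorem}

\begin{corollary}\label{cor}
Under items 1--3 of Assumption \ref{ass}, if $L\Delta/\epsilon^2\ge C_0\Lambda^4(n+\sigma/\epsilon)$ and $d\ge C_0\Lambda^2$, the optimal time on every network is
\[
\widetilde\Theta\Big(\frac{L\Delta}{\epsilon^{2}}\,(\bar\rho+\bar h)+\frac{L\Delta\sigma}{n\epsilon^{3}}\,\bar h\Big).
\]
\end{corollary}

\begin{remark}
The condition on $\kappa$ absorbs the cost of the first gradient. With different data this cost involves every worker, however remote or slow. For rows C and E the condition is only polylogarithmic.
\end{remark}

\section{Examples}

\textbf{Ring, server and expander.} On a ring with latency $\ell$ and bandwidth $w$, we have $\bar\rho=\Theta(n\ell+d/w)$. On a star whose hub divides a total bandwidth $w$ evenly among its links, $\bar\rho=\Theta(\ell+nd/w)$. On a bounded-degree expander, $\bar\rho=\Theta(\ell\log n+d/w)$. In each case pipelining along a shortest path gives the upper bound, and distances and single-vertex cuts give the lower bound. When bandwidth dominates, the ring therefore beats \emph{every} protocol on this star by a factor $\widetilde\Theta(n)$, whatever compression is used. When link latency dominates, the star wins by the same factor. The expander is nearly as good as the better of the two.

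\textbf{One outlier.} Add to a network one worker with computation time $H$, attached by a link that needs time $R$ to carry $d$ bits. In row C the optimal time is now $\widetilde\Omega(\kappa(R+H))$. In row A with $S\le n$, the new worker adds only $\widetilde{\mathcal O}(\kappa(R+H)/n)$.

\section{Conclusion}

We determined the wall-clock complexity of decentralized nonconvex stochastic optimization in five settings, on every network and among all protocols. The links enter only through the pairwise transfer time, and in the setting of D-SPIDER-SFO only through its mean. The results are theoretical and concern static, undirected, known networks. We did not optimize the logarithmic factors. Directed and time-varying networks remain open, as does the range $\kappa<C_0\Lambda^4\nu$.

\newpage
\appendix
\section{Supplementary Material}

\subsection{Basics}

Pipelining along a path gives $\rho_{\max}\le n\max_e\ell_e+d$. Hence $1\le\tau\le2^{C\Lambda}$ in every row.

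A \emph{price} is a vector $\lambda\in[0,\infty)^E$ with $\sum_ew_e\lambda_e\le d$. Prices are a form of the moving cuts of \cite{hwz}. For any $\lambda\ge0$, let $\dist_\lambda$ be the shortest-path metric for the edge lengths $\ell_e+\lambda_e$. Define the metric $\rho^*(u,v)=\max_\lambda\dist_\lambda(u,v)$, where the maximum is over prices.

\begin{lemma}\label{dual}
$\rho/4\le\rho^*\le3\rho$.
\end{lemma}

\begin{proof}
Fix $u\ne v$ and abbreviate $\rho=\rho(u,v)$ and $\rho^*=\rho^*(u,v)$. Decompose a flow of value $d$ from $(u,0)$ to $(v,\rho)$ into paths, and pick one in proportion to its flow. Its latency is at most $\rho$, and it crosses $e$ at most $2w_e\rho/d$ times in expectation. So its expected length under any price is at most $3\rho$.

Conversely, the minimax theorem gives a random simple path from $u$ to $v$ whose expected length is at most $\rho^*$ under every price. Its expected latency is at most $\rho^*$. Taking the price with $\lambda_e=d/w_e$ shows that it contains $e$ with probability at most $\rho^*w_e/d$. Condition on latency at most $2\rho^*$, which at most doubles these probabilities. Send $d$ units along this random path, spread evenly over the starting times $0,\dots,\lceil2\rho^*\rceil-1$. Each arc of $e$ carries at most $w_e$, and all flow arrives by time $4\rho^*$.
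\end{proof}

\subsection{Proof of Lemma \ref{agg}}

Add $v$ to $U$. By Lemma \ref{dual}, $\rho^*\le6r$ on $U$.

\emph{A cheap shallow tree for each price.} Fix a price $\lambda$. Call $Z\subseteq U$ \emph{$N$-separated} if its pairwise distances in $\dist_{N\lambda}$ exceed $14r$. We claim that then $|Z|\le2N$. The $\dist_{N\lambda}$-balls of radius $7r$ around the points of $Z$ are disjoint, and an edge touches at most two of them. If $|Z|>2N$, the edges touching some ball satisfy $\sum w_eN\lambda_e\le d$. So $N\lambda$ restricted to these edges is a price. Under this price, every path from the center has length above $7r$ when it first leaves the ball. This contradicts $\rho^*\le6r$.

Let $Z_1=\{v\}$, which is a maximal $1$-separated set. For $N=1,2,4,\dots$, extend $Z_N$ to a maximal $2N$-separated set $Z_{2N}$. By maximality, each point of $U$ has a path to $Z_N$ of latency at most $14r$ and $\lambda$-cost at most $14r/N$. Join $Z_{2N}$ to $Z_N$ by such paths, at total cost at most $56r$. At the first $N\ge n$, join all of $U$ to $Z_N$, at cost at most $14r$. In the union of these paths take a shortest-latency tree from $v$. It contains $U$, and its cost and latency depth are at most an integer $D\le C\Lambda r$ that does not depend on $\lambda$.

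\emph{Scheduling.} By the minimax theorem there is a random tree of depth at most $D$ that contains $U$ and uses each edge $e$ with probability at most $Dw_e/d$. Independently for each of the $d$ coordinates, choose such a tree and a uniform starting time in $\{0,\dots,D-1\}$. Send the coordinate down its tree without waiting. The number of coordinates entering $e$ in a given slot and direction is a sum of independent indicators with mean at most $w_e$. Since $w_e\ge1$, Chernoff's bound and a union bound give a choice for which all these numbers are at most $C\Lambda w_e$.

Fix that choice and stretch every slot into $\lceil C\Lambda b\rceil$ slots. The broadcast is then feasible and takes time $C\Lambda^2br$. For the sum, reverse the schedule and add at the vertices of the trees. \qed

\subsection{Proof of Theorem \ref{upper}}

\emph{Time.} An iteration of level $p$ spends at most $\Gamma r_p$ slots on queries. By Lemma \ref{agg} it spends at most $C\Lambda^3r_p$ slots on communication. There are at most $K/2^p$ such iterations, there are at most $C\Lambda$ levels, and $K\le C\Lambda\kappa$. The total is at most $C\Lambda^5\kappa\tau$.

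\emph{Bias.} Fix an iteration $k$ of level $p$ and condition on the past. The target is $\mu=\nabla f(x_k)-\nabla f(x_{k'})$, or $\mu=\nabla f(0)$ if $k=0$. Let $D_k^\circ$ be the sum before quantization. It is unbiased in rows D and E, where $U_p\ne\emptyset$, and in row C, where $U_p=V$.

In rows A and B, Markov's inequality gives $|V\setminus U_p|\le3n2^{-p}$. For $k=0$ this forces $U_p=V$, since $K>3n$. For $k>0$ we have $\|x_k-x_{k'}\|\le2^p\eta$, so the bias is at most $3\cdot2^{-p}L2^p\eta=3\epsilon_1$.

\emph{Variance.} One summand has variance at most $4\sigma^2$. In rows A and D it has variance at most $\min(4\sigma^2,4^p\epsilon^2)\le2^{p+1}\sigma\epsilon$. This includes $k=0$, because $K\ge S$ in these rows. For different data, the variance of $D_k^\circ$ is at most the bound for one summand times
\[
\frac1{n^2}\sum_{i\in U_p}\frac1{B_{i,p}}\le\frac{2}{\Gamma n^22^p\tau}\sum_{i\in U_p}h_i .
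\]
In rows A and C use $\sum_{U_p}h_i\le n\bar h$. In row B use $\sum_{U_p}h_i\le2^p\sqrt{h_{1/2}}\sum_i\sqrt{h_i}=2^pnh_{1/2}$. In each case the last term of $\tau$ makes the variance at most $8\epsilon^2/\Gamma$.

In row E there are at least $\Gamma\max(1,S^2)$ samples. In row D put $s=\min(2^p,\max(1,S))$. Then $\mathsf b_v(s^2)\le s\tau\le r_p$, so there are at least $\Gamma s^2$ samples, each of variance at most $4s^2\epsilon^2$. Thus in every row the variance is at most $8\epsilon_1^2$, and $\E\|D_k^\circ-\mu\|\le6\epsilon_1$.

\emph{Quantization.} Rounding changes the sum by at most $\epsilon_1$. We have $\|\mu\|\le K\epsilon\le M\omega/4$, using $\|\nabla f(0)\|^2\le2L\Delta$ when $k=0$. If reduction modulo $M$ changes a coordinate, its error was at least $M\omega/4$ and becomes at most $3M\omega/4$. So reduction at most triples the error, and $\E\|D_k-\mu\|\le21\epsilon_1$.

\emph{Descent.} The error $e_k=g_k-\nabla f(x_k)$ is a sum of at most $1+\log_2K$ such errors. For large $C_2$ this gives $\E\|e_k\|\le\epsilon/8$. Also $\|\widehat g_k\|\le1$ and $\langle g_k,\widehat g_k\rangle\ge\frac34\|g_k\|$. Therefore
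\[
f(x_{k+1})\le f(x_k)-\tfrac34\eta\|\nabla f(x_k)\|+2\eta\|e_k\|+\tfrac12L\eta^2 .
\]
Summing over $k$ gives $\frac34\E\|\nabla f(\widetilde x)\|\le\Delta/(\eta K)+\epsilon/4+\epsilon_1/2\le\epsilon/2$. \qed

\subsection{The hard function}

Let $T=2^J$ with $2\le J\le\Lambda$. Arrange the \emph{stages} $1,\dots,T-1$ in a binary search tree with root $T/2$. Stage $j$ has level $p$ if $2^p$ is the largest power of two dividing $j$. For $p\ge1$ its children are $j^\pm=j\pm2^{p-1}$. The last stage in its subtree is $j^*=j+2^p-1$. Note that $(j^-)^*=j-1$ and $(j^+)^*=j^*$.

Let $m=\lfloor d/(2\Lambda)\rfloor$. Each stage has a unit \emph{key} $\theta_j\in\R^m$. A point $x\in\R^d$ has disjoint blocks $2^p\alpha_p$ for $1\le p<J$ and $2^p\beta_p$ for $0\le p<J$. We call $\alpha_p,\beta_p\in\R^m$ its \emph{registers}. The remaining coordinates are unused.

Fix smooth nonincreasing functions $\gamma,W,\chi:[0,\infty)\to[0,1]$ such that
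\begin{itemize}
\item $\gamma=1$ on $[0,\frac18]$ and $\gamma=0$ on $[\frac14,\infty)$;
\item $W=1$ near $0$, $W'\le-2$ on $[\frac18,\frac14]$, and $W=0$ on $[\frac12,\infty)$;
\item $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$.
\end{itemize}
Define the gate $\gamma_j(y)=\gamma(\|y-\theta_j\|)$, the well $W_j(y)=W(\|y-\theta_j\|)$, and the push $P(z,y)=\chi(\|y\|)(3+\langle z,y\rangle)$. For unit $z$ we have $0\le P\le6$.

Given vectors $z=(z_1,\dots,z_{T-1})$, put $R_j=W_j(\beta_0)+P(z_j,\beta_0)$ at level $0$. At level $p\ge1$ put
\begin{align*}
R_j={}&(1-\gamma_j(\alpha_p))\Big[R_{j^-}+2^p\gamma_{j-1}(\beta_{p-1})P(z_j,\alpha_p)\Big]\\
&+\gamma_j(\alpha_p)\Big[M_p+R_{j^+}+2^p\gamma_{j^*}(\beta_{p-1})P(\theta_{j^*},\beta_p)\Big]
+2^p\big[W_j(\alpha_p)+W_{j^*}(\beta_p)\big].
\end{align*}
The constants are given by $V_0=7$, $M_p=V_{p-1}+6\cdot2^p$ and $V_p=2M_p+2^{p+1}$. Finally,
\[
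\Phi_z(x)=\frac12\sum_{p\ge1}2^p\|\alpha_p\|^2+\frac12\sum_{p\ge0}2^p\|\beta_p\|^2-R_{T/2}(x).
\]
Finishing the left subtree of $j$ pushes $\alpha_p$ toward $\theta_j$, which hands the lower registers to the right subtree. Say that $x$ \emph{hits} $j$ if some register of $x$ is at distance at most $1/2$ from $\theta_j$.

\begin{lemma}\label{hard}
\begin{enumerate}
\item[(a)] $\Phi_\theta$ is $C$-smooth, and $\Phi_\theta(0)-\inf\Phi_\theta\le CJT$.
\item[(b)] If $\|\nabla\Phi_\theta(x)\|<1/8$, then $x$ hits $T-1$.
\item[(c)] Suppose $\E\|z_j-z_j'\|^2\le b_p^2$ for every stage $j$ of level $p$. Then at every point, the gradient and Hessian of $\Phi_z-\Phi_{z'}$ have root mean square norms at most $C\sum_pb_p$ and $C\sum_p2^{-p}b_p$, respectively.
\item[(d)] For a set $A$ of stages, obtain $\Phi^A_z$ by replacing $\gamma_j$ and $W_j$ by zero for all $j\notin A$. If $x$ hits no stage outside $A$, then $\nabla\Phi_z^A(x)=\nabla\Phi_z(x)$. The formula for $\Phi_z^A$ involves $\theta_j$ only if $j\in A$, and involves $z_j$ only if $j=1$ or $j-1\in A$.
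\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $z=\theta$. By induction $0\le R_j\le V_p\le C(p+1)2^p$, and the first bracket in $R_j$ is at most $M_p$. This gives the gap, and shows that the second bracket is at least the first.

Gates, wells and pushes on registers of level $p$ or $p-1$ have first and second derivatives in $x$ bounded by $C2^{-p}$ and $C4^{-p}$. Let $G_p$ and $H_p$ be the suprema of $\|\nabla R_j\|$ and $\|\nabla^2R_j\|$ at level $p$. The two children enter with weights that sum to one, so
\[
G_p\le G_{p-1}+C(p+1),\qquad H_p\le H_{p-1}+C2^{-p}(G_{p-1}+p+1).
\]
Hence $G_p\le C(p+1)^2$ and $H_p\le C$.

(b) For $a\in[0,1]$ and $b\ge0$ consider the vector
\begin{equation}\label{force}
\Psi=y-\nabla W_j(y)-a\nabla_yP(\theta_j,y)-b\nabla\gamma_j(y),
\end{equation}
and put $r=\|y-\theta_j\|$. We claim that
\begin{equation}\label{claim}
\|\Psi\|<\tfrac18\ \text{ implies }\ r\notin[\tfrac18,\tfrac14],\ \text{ and, if $a=1$, it implies }\ r<\tfrac18 .
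\end{equation}
If $\|y\|\le2$ and $r>0$, the component of $\Psi$ along $y-\theta_j$ is at least $r-(1-a)+|W'(r)|$. This exceeds $1$ for $r\in[\frac18,\frac14]$, and is at least $r$ when $a=1$. If $\|y\|>2$, the gate and the well vanish. The component along $y$ is then at least $\|y\|-1>1$, because $\chi'\le0$ and $3+\langle\theta_j,y\rangle\ge0$ on the support of $\chi$. This proves \eqref{claim}.

Now let $\|\nabla\Phi_\theta(x)\|<1/8$. We construct a path $j_{J-1},\dots,j_0$ down from the root, such that near $x$ the stage $j_p$ has weight one in $R_{T/2}$ and all other stages of level $p$ have weight zero. Given $j=j_p$ with $p\ge1$, the gradient in the block of $\alpha_p$ has the form \eqref{force} with
\[
y=\alpha_p,\qquad a=(1-\gamma_j(\alpha_p))\,\gamma_{j-1}(\beta_{p-1}).
\]
Here $b\ge0$, since the second bracket is at least the first. By \eqref{claim}, $\gamma_j(\alpha_p)$ equals $0$ near $x$ or equals $1$ near $x$. This selects the child $j_{p-1}$.

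The gradient in the block of $\beta_p$ also has the form \eqref{force}, with the key of $j_p^*$. Here $b\ge0$ comes from the push in the active bracket of the parent, and $b=0$ at the root. We have $a=1$ for $p=0$, and $a=\gamma_{j_p}(\alpha_p)\gamma_{j_p^*}(\beta_{p-1})$ otherwise.

We show by induction that $\|\beta_p-\theta_{j_p^*}\|<1/8$. For $p=0$ this is \eqref{claim}. Assume it for $p-1$. If $j_{p-1}$ were the left child of $j_p$, then $\gamma_{j_p}(\alpha_p)=0$ and $\alpha_p$ would have $a=1$, contradicting \eqref{claim}. So it is the right child. Then $\beta_p$ has $a=1$, and \eqref{claim} completes the induction. The path always turns right, so $j_0=T-1$.

(c) Let $\pi_j(x)$ be the product of the weights $\gamma$ or $1-\gamma$ on the path from the root to $j$. At level $p$ we have $\sum_j\pi_j=1$. The product rule and induction from the root give $\sum_j\|\nabla\pi_j\|\le C2^{-p}$ and $\sum_j\|\nabla^2\pi_j\|\le C4^{-p}$. The contribution of level $p\ge1$ to $\Phi_z-\Phi_{z'}$ is
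\[
-2^p\sum_j\pi_j\,\gamma_{j-1}(\beta_{p-1})\,\chi(\|\alpha_p\|)\,\langle z_j-z_j',\alpha_p\rangle .
\]
At level $0$, omit the gate and replace $\alpha_p$ by $\beta_0$. Differentiate and apply Minkowski's inequality.

(d) The removed functions vanish near $x$, which gives the first assertion. Outside gates and wells, $\theta_j$ appears only in pushes multiplied by $\gamma_j$. If $j$ has positive level, the push containing $z_j$ is multiplied by $\gamma_{j-1}$. If $j>1$ has level $0$, it lies in the right subtree of $j-1$, so $\pi_j$ has a factor $\gamma_{j-1}$.
\end{proof}

\textbf{Instances.} Choose \emph{weights} $c_{i,p}\ge0$ with $\frac1n\sum_ic_{i,p}=1$ for every level $p$. Choose \emph{noise levels} $0\le s_p\le S':=S/(C_1\Lambda)$. A sample of worker $i$ consists of the independent vectors
\[
z_j\sim N\big(c_{i,p}\theta_j,\ s_p^2I/m\big),\qquad p\text{ the level of }j .
\]
With $G=32\epsilon$ and $L'=L/(C_1\Lambda)$, its loss is $(G^2/L')\,\Phi_z(L'x/G)$. Since $\Phi_z$ is affine in $z$, the objective $f$ is the same rescaling of $\Phi_\theta$. Let $T$ be the largest power of two at most $\kappa/(C_1\Lambda)^2$. For large $C_1$, and then large $C_0$, Lemma \ref{hard}(a) and (c) show the following.
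\begin{itemize}
\item Items 1 and 2 of Assumption \ref{ass} hold.
\item If all $c_{i,p}\le2^{p+1}$, then every $f_i$ is $L$-smooth. If in addition all $s_p\le2^p$, then item 3 holds.
\item If all $c_{i,p}=1$, then item 4 holds.
\end{itemize}
We use ``hits'' for the rescaled points as well. A point that does not hit $T-1$ has $\|\nabla f\|\ge4\epsilon$.

\subsection{How fast the keys can spread}

Fix the weights and noise levels. We define deterministic times $t_u^j$, starting from $t_u^0=0$. For a stage $j$ of level $p$, add a source to the time-expanded network. For each $u$ and each integer $r\ge1$, give the source an arc to $(u,t_u^{j-1}+rh_u)$ of capacity
\[
q_{u,p}=mc_{u,p}^2/s_p^2 .
\]
This means $0$ if $c_{u,p}=0$, and $\infty$ if $s_p=0<c_{u,p}$. Let $t_v^j$ be the least $t$ such that there is a flow of value $\phi=m/16$ from the source to $(v,t)$.

\begin{lemma}\label{flow}
Suppose a protocol has time $t_*\le T\tau$ and output worker $v_*$, and achieves $\E\|\nabla f(\widetilde x)\|\le\epsilon$ for all choices of keys. Then $t_{v_*}^{T-1}\le t_*$.
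\end{lemma}

\begin{proof}
Draw the keys independently and uniformly from $\{\pm m^{-1/2}\}^m$. For each pair $(u,j)$, prepare a tape of copies of $z_j$ with independent Gaussian noise. The $r$th query that $u$ starts at or after time $t_u^{j-1}$ uses entry $r$. It returns no earlier than $t_u^{j-1}+rh_u$. Earlier queries use separate copies.

In the \emph{ideal run}, a query started at $(u,t)$ is answered using $\Phi_z^A$ with $A=\{j:t_u^j\le t\}$. Call a query point or output of $v$ at time $t$ \emph{early} if it hits some $j$ with $t<t_v^j$. By Lemma \ref{hard}(d), if the ideal run has no early point, then it coincides with the real run.

Fix $v$, $j$ and $t<t_v^j$. By the max-flow min-cut theorem, there is a set $Z$ of vertices with times at most $t$ that contains $(v,t)$ and whose entering arcs have total capacity below $\phi$. No storage arc enters $Z$, so $Z$ is closed under going back in time at a worker. The same cut shows that $t'<t_u^j$ for every $(u,t')\in Z$. By Lemma \ref{hard}(d), the ideal answers received in $Z$ therefore depend on $\theta_j$ only through tape entries, and the source arcs of these entries enter $Z$. So the views in $Z$ are determined by
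\begin{itemize}
\item the bits on the communication arcs entering $Z$, say $N$ bits;
\item the tape entries whose source arcs enter $Z$, of total capacity $q$, where $N+q<\phi$;
\item variables independent of $\theta_j$ and of these entries, which we now fix.
\end{itemize}

Fix also one of the $2^N$ bit strings. A register $y$ of a point produced at $(v,t)$ is then a function of the tape entries. Suppose first that these entries had mean zero, so that $y$ is independent of $\theta_j$. The event $\|y-\theta_j\|\le1/2$ implies $\langle y/\|y\|,\theta_j\rangle\ge\sqrt3/2$. By Hoeffding's inequality it has probability at most $e^{-3m/8}$. The likelihood ratio of the true law to this one has second moment $e^q$. By the Cauchy--Schwarz inequality, the true probability is at most $e^{q/2-3m/16}$. Summing over the bit strings gives at most $e^{\phi-3m/16}=e^{-m/8}$.

There are at most $2^{C\Lambda}$ choices of worker, time up to $t_*$, point, register and stage. Since $d\ge C_0\Lambda^2$, with probability at least $1/2$ there is no early point. If $t_{v_*}^{T-1}>t_*$, the output then fails to hit $T-1$. This gives $\E\|\nabla f(\widetilde x)\|\ge2\epsilon$, a contradiction.
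\end{proof}

\subsection{From flows to transfer times}

Assume $t_{v_*}^{T-1}\le t_*\le T\tau$, and put $\tau_0=t_*/T$. We define a Markov chain of workers $Y_{T-1}=v_*,Y_{T-2},\dots,Y_0$.

Given $Y_j=v$, take a fixed flow of value $\phi$ from the source of stage $j$ to $(v,t_v^j)$, and decompose it into paths. A path that enters the network at worker $u$ has \emph{age} $t_v^j-t_u^{j-1}$, which lies in $[h_u,t_*]$. For some power of two $\delta_j=\delta_j(v)$, the paths with age in $(\delta_j/2,\delta_j]$ carry flow at least $\phi/(C\Lambda)$. Pick one of these paths in proportion to its flow, and let $Y_{j-1}$ be its entry worker. The ages telescope, so, with $\delta_0=0$,
\begin{equation}\label{total}
\sum_j\delta_j\le2T\tau_0 .
\end{equation}
Let $p$ be the level of $j$. At most $\lfloor\delta_j/h_u\rfloor$ source arcs at $u$ are used by the selected paths. Hence
\begin{equation}\label{supply}
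\begin{gathered}
c_{Y_{j-1},p}>0,\qquad h_{Y_{j-1}}\le\delta_j,\\
s_p^2\,\Pr(Y_{j-1}=u\mid Y_j)\le C\Lambda\,c_{u,p}^2\lfloor\delta_j/h_u\rfloor .
\end{gathered}
\end{equation}
The selected paths lie in a time window of length $\delta_j$, so they carry at most $2w_e\delta_j$ units across $e$. Since $d/\phi\le C\Lambda$, every price $\lambda$ satisfies
\begin{equation}\label{step}
\E[\dist_\lambda(Y_j,Y_{j-1})\mid Y_j]\le\delta_j+\frac{C\Lambda}{\phi}\,2d\,\delta_j\le C\Lambda^2\delta_j .
\end{equation}
This controls one price at a time, whereas $\rho^*$ uses a different price for each pair. The next lemma closes that gap.

Let $Q$ be the least power of two that is at least $400\Lambda^2$. Let $I$ be uniform on $\{0,\dots,T-1\}$ and independent of the chain. For a power of two $g$, the \emph{$g$-block} is the interval $\{ig,\dots,ig+g-1\}$, with $i$ an integer, that contains $I$.

\begin{lemma}\label{entropy}
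Let $Qg\le T$, and let $a\ge b$ be indices in the $g$-block that are functions of $I$. With $R(g)=C\Lambda^5g\tau_0$ for a suitable $C$,
\[
\Pr\big(\rho(Y_a,Y_b)>R(g)\ \text{ or }\ \delta_a>R(g)\big)\le\frac1{100\Lambda}.
\]
\end{lemma}

\begin{proof}
Condition on $I$, and let $o$ be the first index of the $Qg$-block. For $j\ge o$, let $\mu_j$ be the conditional law of $Y_o$ given $Y_j$, and let $\mathcal H_j$ be the conditional entropy of $Y_o$ given $Y_j$. By the Markov property, $\mathcal H_j$ is nondecreasing in $j$, it lies in $[0,\ln n]$, and
\[
\E\,\mathrm{KL}(\mu_b\,\|\,\mu_a)=\mathcal H_a-\mathcal H_b .
\]
The increments of $\mathcal H$ across the $Q$ intervals of length $g$ in the $Qg$-block sum to at most $\ln n$. After averaging over $I$, the expected divergence is thus at most $(\ln n)/Q$. By the inequalities of Pinsker and Markov, $\sum_u\min(\mu_a(u),\mu_b(u))\ge1/2$ except with probability $2(\ln n)/Q\le1/(200\Lambda)$.

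Put $\Sigma_j=\E[\sum_{o<i\le j}\delta_i\mid I,Y_j]$. When the two laws overlap in this way, \eqref{step} gives, for every price $\lambda$,
\begin{align*}
\tfrac12\dist_\lambda(Y_a,Y_b)&\le\sum_u\min(\mu_a(u),\mu_b(u))\big(\dist_\lambda(Y_a,u)+\dist_\lambda(u,Y_b)\big)\\
&\le C\Lambda^2(\Sigma_a+\Sigma_b).
\end{align*}
The right side does not depend on $\lambda$. So Lemma \ref{dual} gives $\rho(Y_a,Y_b)\le C\Lambda^2(\Sigma_a+\Sigma_b)$. By \eqref{total}, each of $\Sigma_a$, $\Sigma_b$ and $\delta_a$ has mean at most $2Qg\tau_0$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

Let a protocol solve the row in time $t_*=T\tau_0$. Since $T\ge\kappa/(C\Lambda^2)$, it suffices to prove
\[
\tau\le C\Lambda^8\tau_0 .
\]
We may assume $\tau_0\le\tau$, so the two previous subsections apply to every choice of weights and noise levels allowed in the row. Unless stated otherwise, $c_{i,p}=1$ and $s_p=0$. Every block length used below satisfies $g\le8\nu$, so $Qg\le T$ follows from $\kappa\ge C_0\Lambda^4\nu$.

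Fix a level $p$ and let $g=2^{p+1}$. The index $a=ig+2^p$ of the $g$-block has level $p$, and $a-1$ lies in the same block. If $p\ge1$, then $a+1$ is a stage of level $0$. Apply Lemma \ref{entropy} to $(a,a-1)$, and use \eqref{supply} on an outcome where neither bound fails. This gives three facts.
\begin{enumerate}
\item[(F1)] Some $u$ with $c_{u,p}>0$ has $h_u\le R(g)$.
\item[(F2)] If $p\ge1$, there are $u,u'$ with $c_{u,p}>0$, $c_{u',0}>0$ and $\rho(u,u')\le R(g)$.
\item[(F3)] $s_p^2\le C\Lambda R(g)\sum_uc_{u,p}^2/h_u$.
\end{enumerate}

To \emph{assign} level $p$ to a set $X$ of workers means to put $c_{u,p}=n/|X|$ on $X$ and $0$ elsewhere. Let $p(X)$ be the least $p\ge1$ with $2^p\ge n/|X|$. Assigning level $p(X)$ to $X$ is allowed in rows A and B, and then $g\le4n/|X|$. We also use an elementary fact. If $y_1\ge\dots\ge y_n\ge0$, then
\begin{equation}\label{harm}
\max_i\frac in\,y_i\ge\frac1{1+\ln n}\cdot\frac1n\sum_iy_i ,
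\end{equation}
because $\sum_{i\le n}1/i\le1+\ln n$. Order the workers so that $h_1\ge\dots\ge h_n$.

\medskip\noindent\textbf{The term $\bar h$ in rows A and B.} Assign level $p(X)$ to $X=\{1,\dots,i\}$. By (F1), $(i/n)h_i\le C\Lambda^5\tau_0$. This holds for each $i$, so \eqref{harm} gives $\bar h\le C\Lambda^6\tau_0$.

\medskip\noindent\textbf{The term $\bar\rho$ in rows A and B.} We use Bourgain's theorem in the following form \cite{bourgain,llr}. On every metric space with $n\ge2$ points there is a random $1$-Lipschitz real function $\varphi$ with $\E|\varphi(u)-\varphi(v)|\ge\rho(u,v)/(C\log n)$ for all $u,v$.

Fix a realization whose mean difference over pairs is at least $\bar\rho/(C\Lambda)$. Subtract a median, and change the sign if necessary. Then $\max(\varphi,0)$ has mean at least $\bar\rho/(C\Lambda)$, and $X'=\{\varphi\le0\}$ has at least $n/2$ elements. By \eqref{harm} and the Lipschitz property, there is a nonempty set $X$ with
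\[
\frac{|X|}n\,\min_{u\in X,\,u'\in X'}\rho(u,u')\ge\frac{\bar\rho}{C\Lambda^2}.
\]
Assign level $p(X)$ to $X$ and level $0$ to $X'$. The latter is allowed since $n/|X'|\le2$. Now (F2) gives $\bar\rho\le C\Lambda^7\tau_0$.

\medskip\noindent\textbf{The noise term in row A.} If $S\le n$, it is at most $\bar h$. Otherwise choose $p$ with $S\le2^p<2S$, and put $s_p=S'$ and $c_{u,p}=h_u/\bar h\le n\le2^p$. Item 3 of Assumption \ref{ass} holds, and $\sum_uc_{u,p}^2/h_u=n/\bar h$. By (F3), $S^2\le C\Lambda^8S\tau_0n/\bar h$, which is the required bound.

\medskip\noindent\textbf{The noise term in row B.} Assign level $p=p(X)$ to $X=\{1,\dots,i\}$, and put $s_p=S'$. Then $\sum_uc_{u,p}^2/h_u\le n^2/(ih_i)$, so (F3) gives
\[
\frac{S^2}n\Big(\frac in\sqrt{h_i}\Big)^2\le C\Lambda^8\tau_0\qquad\text{for every }i.
\]
Applying \eqref{harm} to this would lose a further factor $\Lambda^2$. To avoid the loss, note that only one level is noisy here. By Lemma \ref{hard}(c), item 2 still holds with $s_p=S/C_1$ in place of $S'$, and nothing else used the bound $s_p\le S'$. With this choice the right side is $C\Lambda^6\tau_0$. Now \eqref{harm} for $y_i=\sqrt{h_i}$ gives $S^2h_{1/2}/n\le C\Lambda^8\tau_0$.

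\medskip\noindent\textbf{Row C.} All weights are allowed. Assign levels $1$ and $0$ to two workers at distance $\rho_{\max}$ and use (F2). Next, assign level $0$ to worker $1$ and use (F1). Finally, put $c_{u,0}=h_u/\bar h$ and $s_0=S'$ and use (F3). These three instances bound the three terms of $\tau$ by $C\Lambda^8\tau_0$.

\medskip\noindent\textbf{Rows D and E.} All weights are $1$. In row E use only level $0$, with $s_0=S'$. In row D use all levels with $2^p\le2\max(1,S)$, with $s_p=\min(2^p,S')$. We need a single center that works at all these levels, and we take $v=Y_I$.

For each level used, let $g$ and $a$ be as above, put $R=R(g)$, and consider the events
\[
\rho(Y_I,Y_a)\le R,\qquad \delta_a\le R,\qquad
\Pr\big(\rho(Y_a,Y_{a-1})\le R\mid I,Y_a\big)\ge\tfrac12 .
\]
By Lemma \ref{entropy} and Markov's inequality, their failure probabilities sum to at most $4/(100\Lambda)$. There are at most $\Lambda$ levels, so some outcome satisfies all of them at all levels. Fix such an outcome, and sum \eqref{supply} over the workers within distance $R$ of $Y_a$. This gives
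\[
\sum_{u:\,\rho(v,u)\le2R}\lfloor R/h_u\rfloor\ge B':=\max\Big(1,\frac{s_p^2}{C\Lambda}\Big).
\]
Hence $\mathsf b_v(B)\le\lceil2R\rceil\,\lceil\max(B,1)/B'\rceil$ for every $B$, and $R\ge1$.

In row E this gives $\mathsf b_v(S^2)\le C\Lambda^3R(2)\le C\Lambda^8\tau_0$. In row D, for $1\le s\le\max(1,S)$ take the level with $s\le2^p<2s$. Then $s^2\le C\Lambda^3B'$, so $\mathsf b_v(s^2)\le C\Lambda^8s\tau_0$. In both rows $\tau\le C\Lambda^8\tau_0$. \qed

\end{document}
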